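# Sharp convergence rates for the iteratively regularized Gauss–Newton method for potential identification in Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively regularized Gauss–Newton method (IRGNM) for identifying $c$ in $-\Delta u+cu=f$ in dimension $d\le3$, with an $L^P$ penalty, $\max\{1,d/2\}<P<\infty$, and data in $L^R$. The coefficient is a small $C^s$ perturbation of the initial guess, $0<s\le2$, supported away from the zeros of $u$. For $R\ge P/(P-1)$, the method with the *a posteriori* parameter choice analysed by Kaltenbacher and Hofmann attains the minimax $L^1$ rate $\delta^{s/(s+2)}$ if and only if $P=2$ or $R=\infty$. For finite $R$ and $s\le1$, its exact exponent is the minimax exponent multiplied by $\min\{P/2,2/P\}$. We also prove a lower bound for pairs of consecutive iterates under arbitrary parameter choices. The optimal rate for $R=\infty$, $P\neq2$, is beyond the reach of the usual variational inequalities and is derived from weighted ones.

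## 1. Introduction

This paper concerns the recovery of the potential $c$ in

$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega\tag{1}$$

from measurements of $u$. Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded smooth domain and $f\in L^\infty$. With $A(c)=-\Delta+c$, the forward operator $F(c)=A(c)^{-1}f$ is regarded as a map from $L^P(\Omega)$ to $L^R(\Omega)$, where throughout

$$\max\{1,d/2\}<P<\infty,\qquad 1<R\le\infty .$$

The exact coefficient is $c^\dagger$, and the data satisfy $\|y^\delta-u^\dagger\|_R\le\delta$ with $u^\dagger=F(c^\dagger)$.

Convergence of the IRGNM between different Banach spaces was proved in [13]. Kaltenbacher and Hofmann [11] derived rates in the Bregman distance, which they called optimal by analogy with the Hilbert space theory. For (1) they suggested a small $P$ and a large $R$, in order to weaken both the ill-posedness and the source condition. The analysis of the method was extended in [9, 10, 12].

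For Tikhonov regularization, variational source conditions with $L^P$ penalties were verified in [1], which gives upper bounds. Converse results for Bregman distances are found in [4]. Order optimal norm rates are known for wavelet Besov penalties with Hilbert data spaces [15], and for linear operators this covers all integrability exponents in $(1,\infty)$ [14]. To our knowledge, it has remained open whether the Lebesgue norm itself is an order optimal penalty on classical smoothness classes.

Our aim is to answer this question for (1), and thereby to determine how far the rates of [11] can be improved in this example. Put

$$p=\min\{P,2\},\qquad q=\max\{P,2\}.$$

For $P\ne2$ we obtain the following exponents of $\delta$ for the worst-case error on the Hölder class $\mathcal E_s$ defined below. Primes on exponents denote Hölder conjugates.

| Method | Exponent | Lower bound | Upper bound |
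|---|---|---|---|
| *a posteriori*, $P'\le R<\infty$ | $\frac pq\cdot\frac s{s+2}$ | $s\le2$, in $L^1$ | $s\le1$, in $L^P$ |
| best parameters, $R<\infty$ | $\frac s{s+2+s(q-p)/R}$ | $s<2$, in $L^p$, for two consecutive iterates | $s\le1$, in $L^p$, for $R$ as in (8) and a small Hölder norm |
| *a posteriori*, $R=\infty$ | $\frac s{s+2}$ | $s\le2$, in $L^1$, for all methods | $s\le2$, in $L^t$ for $t\le P$, $t<2$ |

The loss for finite $R$ occurs because one Lagrange multiplier must serve the whole domain, while the curvature of the penalty varies with $|c^\dagger-c_0|$. A maximum norm constraint acts locally, as is familiar from the taut string method [2]. We use weighted test functions, a standard device of elliptic regularity theory, to quantify both effects.

Fix an initial guess $0\le c_0\in L^\infty$ and let $\mathcal D=\{c:\|c-c_0\|_P\le\rho\}$, with $\rho$ as in lemma 1. Fix nonempty open sets $\omega\Subset\omega'\Subset\Omega$ such that $F(c_0)$ has no zero in $\overline{\omega'}$. We assume that $e=c^\dagger-c_0$ belongs to

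$$\mathcal E_s=\{e:\ \operatorname{supp}e\subset\overline\omega,\ \|e\|_{C^s(\mathbb R^d)}\le M\},\qquad 0<M|\omega|^{1/P}\le\rho/2.$$

Here $C^s$ means $C^{0,s}$ for $0<s\le1$ and $C^{1,s-1}$ for $1<s\le2$.

For a linearization point $\bar c\in\mathcal D$ write $\bar u=F(\bar c)$, $\bar A=A(\bar c)$ and $\bar T\eta=F'(\bar c)\eta=-\bar A^{-1}(\bar u\eta)$. One step of the IRGNM is

$$c_+=\operatorname*{argmin}_{c\in\mathcal D}\ \|\bar u-y^\delta+\bar T(c-\bar c)\|_R^R+\alpha\|c-c_0\|_P^P,\tag{2}$$

where the first norm is squared if $R=\infty$. Other powers greater than one only reparametrize $\alpha$. Starting from $c_0$, the iterate $c_{k+1}$ is obtained with $\bar c=c_k$ and $\alpha=\alpha_k$.

We set $z=c_+-c_0$ and $h=c_+-c^\dagger=z-e$. The linearized residuals at $c^\dagger$ and at $c_+$ are

$$r^\dagger=\bar u-y^\delta+\bar T(c^\dagger-\bar c),\qquad r=r^\dagger+\bar Th.$$

Let $\psi_t(\xi)=|\xi|^{t-2}\xi$ and $\psi=\psi_P$. For $R<\infty$ the optimality condition for (2) is

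$$\int\psi(z)\eta+\lambda\int\psi_R(r)\,\bar T\eta=0\qquad\text{for all }\eta\in L^P\tag{3}$$

with some $\lambda>0$. If $\|z\|_P<\rho$, then $\lambda=R/(P\alpha)$; an active constraint merely increases the effective $\alpha$. The penalty and its Bregman distance are

$$\Pi(z)=\tfrac1P\|z\|_P^P,\qquad D(h)=\Pi(e+h)-\Pi(e)-\int\psi(e)h.$$

Constants, including those in $\lesssim$ and $\approx$, are independent of $\delta$, $y^\delta$, $e$, $\bar c$, $\alpha$ and the length scale $\ell$. Both $\delta$ and $\ell$ are taken sufficiently small. We always write

$$a=\ell^s,\qquad S_\ell(x)=\sin(x_1/\ell).$$

## 2. Approximate source conditions and weighted variational inequalities

We first collect properties of $F$. Part (b) below follows the usual argument for this example, cf [7, 13].

**Lemma 1.** *If $\rho$ is sufficiently small, the following hold uniformly for $c,\bar c\in\mathcal D$ and $u=F(c)$.*

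*(a) $\|\bar A^{-1}v\|_{W^{2,t}}\lesssim\|v\|_t$ for $p\le t\le P$, and $\|\bar A^{-1}v\|_1\lesssim\|v\|_1$. Moreover, $\|u-\bar u\|_{W^{2,p}}\lesssim\|c-\bar c\|_p$, and $|\bar u|\gtrsim1$ on $\omega'$.*

*(b) $u-\bar u-\bar T(c-\bar c)=-\bar A^{-1}[(c-\bar c)(u-\bar u)]$. For $t\in\{p,P\}$ and $R\ge t'$, its $L^R$ norm is at most $C\|c-\bar c\|_t\|u-\bar u\|_R$. In particular, there is $c_{tc}<1/3$ with*

$$\|u-\bar u-\bar T(c-\bar c)\|_R\le c_{tc}\|u-\bar u\|_R\qquad\text{for all }R\ge P'.\tag{4}$$

*(c) For $\zeta\in C_c^2(\omega')$ and $\eta\in L^P$,*

$$\int\zeta\eta=\int\frac{\Delta\zeta}{\bar u}\,\bar T\eta+O\big(\|(|\zeta|+|\nabla\zeta|)\bar T\eta\|_{P'}\big).$$

*(d) $\|\bar T(\phi S_\ell)\|_\infty\lesssim\ell^2$ for fixed $\phi\in C_c^\infty(\Omega)$.*

**Proof.** The $W^{2,t}$ estimate holds for $A(c_0)$ by [6, section 9.6]. Since $W^{2,t}\subset L^\infty$, a Neumann series extends it to $\bar A$. By symmetry, $\bar A^{-1}$ also maps $L^1$ to $L^{t'}$, and interpolation gives $\|\bar A^{-1}(\eta v)\|_R\lesssim\|\eta\|_t\|v\|_R$ for $R\ge t'$. Now (a) and (b) follow from $\bar A(u-\bar u)=-(c-\bar c)u$.

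For (c), use $\int\zeta\eta=-\int\bar A(\zeta/\bar u)\,\bar T\eta$ and

$$\bar A(1/\bar u)=2\bar c/\bar u-f/\bar u^2-2|\nabla\bar u|^2/\bar u^3.\tag{5}$$

This function and $\nabla(1/\bar u)$ are bounded in $L^P(\omega')$, because $W^{2,P}\subset W^{1,2P}$.

For (d), put $v=\phi\bar u$. Then

$$vS_\ell=-\ell^2\big[\Delta(vS_\ell)-2\nabla\cdot(S_\ell\nabla v)+S_\ell\Delta v\big].$$

As $\nabla v\in L^{2P}$, $\Delta v\in L^P$ and $2P>d$, we get $\|A(0)^{-1}(vS_\ell)\|_\infty\lesssim\ell^2$. It remains to use $\bar A^{-1}=(\mathrm{id}-\bar A^{-1}\bar c)A(0)^{-1}$. □

Below, $e_\ell$ denotes the mollification of $e$ with an even kernel of radius $\ell$. It satisfies $|e-e_\ell|\lesssim a$, $|\nabla e_\ell|\lesssim1+a/\ell$ and $|\nabla^ke_\ell|\lesssim a\ell^{-k}$ for $k=2,3$.

**Remark 1.** The minimax rate on $\mathcal E_s$ in $L^t$, $1\le t\le2$, is the expected $\delta^{s/(s+2)}$. Let $\delta=a\ell^2$. By lemma 1(d) and (4), both $e=0$ and a small multiple of $a\phi S_\ell$, with $0\neq\phi\in C_c^\infty(\omega)$, are compatible with the data $F(c_0)$. This gives the lower bound. Conversely, let $c$ and $c+h$ in $c_0+\mathcal E_s$ have states $u$ and $\tilde u$ with $\|u-\tilde u\|_R\le2\delta$. Since the coefficients and $\nabla\tilde u$ are bounded,

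$$\Big|\int h_\ell h\Big|=\Big|\int(\tilde u-u)A(c)(h_\ell/\tilde u)\Big|\lesssim a\ell^{-2}\delta=a^2.$$

Together with $|h-h_\ell|\lesssim a$, this yields $\|h\|_2\lesssim a$.

We use the shifted power functions known from the theory of the $p$-Laplacian [3],

$$\Phi(b,\xi)=(b+\xi)^{P-2}\xi^2,\qquad\Phi_1(b,\xi)=(b+\xi)^{P-2}\xi\qquad(b,\xi\ge0).$$

They satisfy $(\psi(\xi_0+\xi)-\psi(\xi_0))\xi\approx\Phi(|\xi_0|,|\xi|)$ for real $\xi_0,\xi$. The function $\xi^{-p}\Phi$ is nondecreasing in $\xi$, and $\xi^{-q}\Phi$ is nonincreasing. Hence

$$\Phi_1(b,\xi)\,\tilde\xi\le\epsilon\,\Phi(b,\xi)+C_\epsilon\Phi(b,\tilde\xi)\qquad(\epsilon>0).\tag{6}$$

Also, $\Phi(b,\cdot)$ is equivalent to the convex primitive of $\Phi_1(b,\cdot)$, so Jensen's inequality holds for it up to a constant. Finally, using Hölder's inequality when $P<2$,

$$D(h)\approx\int\Phi(|e|,|h|),\qquad \|h\|_P^q\lesssim D(h)\quad\text{if }c^\dagger+h\in\mathcal D.\tag{7}$$

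The benchmark source condition $\psi(e)\in\operatorname{ran}F'(c^\dagger)^*$ of [11] asks for two derivatives of $\psi(e)$. As in the method of approximate source conditions [8], we replace $\psi(e)$ by a smooth function. However, we control the defect pointwise.

**Lemma 2.** *Let $e\in\mathcal E_s$, $0<s\le2$. There are smooth functions $\kappa\ge1$, $m>0$ and $\zeta$ with the following properties. Outside the $\ell$-neighbourhood $\omega_\ell$ of $\omega$, the functions $\kappa$ and $m$ are constant and $\zeta=0$. Moreover:*

*(a) $m\approx|e|+a\kappa\lesssim1$ and $|\zeta-\psi(e)|\lesssim m^{P-2}a\kappa$.*

*(b) $|\Delta\zeta|\lesssim m^{P-2}a\kappa^2\ell^{-2}$ and $|\zeta|+|\nabla\zeta|\lesssim m^{P-2}a\ell^{-2}$.*

*(c) Every product $v$ of fixed real powers of $m$ and $\kappa$ satisfies $|\nabla v|\lesssim\kappa^{1/2}\ell^{-1}v$ and $|\nabla^2v|\lesssim\kappa\ell^{-2}v$.*

*(d) $\|\kappa\|_t\lesssim1$ for $t<2$. If $s\le1$, then $\kappa\lesssim1$.*

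**Proof.** Put $\hat e=e_\ell/a$, and take derivatives with respect to $x/\ell$ in the proofs of (a)–(c). Then $|\nabla^2\hat e|+|\nabla^3\hat e|\lesssim1$. Define

$$G=(1+|\nabla\hat e|^2)^{1/2},\quad\hat m=(\hat e^2+G^{4/3})^{1/2},\quad\kappa=(1+G^2/\hat m)^{1/2},\quad\hat\zeta=\hat e\,\hat m^{P-2},$$

and set $m=a\hat m$, $\zeta=a^{P-1}\hat\zeta$. Note that $aG\lesssim a+\ell$. From $1\le G^2\le\hat m^3$ we get $\kappa\lesssim\hat m$.

Where $|\hat e|\le G^{2/3}$, we have $\hat m\approx G^{2/3}\approx\kappa$, so $|\hat\zeta|+|\psi(\hat e)|\lesssim\hat m^{P-2}\kappa$. Elsewhere $\hat m\approx|\hat e|$ and

$$|\hat\zeta-\psi(\hat e)|\lesssim\hat m^{P-3}G^{4/3}\le\hat m^{P-2}\kappa.$$

As $|e/a-\hat e|\lesssim1\le\kappa$, this proves (a).

The vector $(\hat e,G^{2/3})$ has length $\hat m$, first derivatives $O(G)$ and second derivatives $O(1)$. A smooth $k$-homogeneous function of it therefore has first derivatives $O(\hat m^{k-1}G)$ and second derivatives $O(\hat m^{k-1}\kappa^2)$. With $k=P-1$ and $a\ge\ell^2$ this gives (b).

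With $k=1$ and $G^2/\hat m^2\le\kappa^2/\hat m\lesssim\kappa$, we obtain $|\nabla v|\lesssim\kappa^{1/2}v$ and $|\nabla^2v|\lesssim\kappa v$ for $v=\hat m$. These bounds also hold for $G$, and they are preserved by sums, products and powers of positive functions. This proves (c).

If $s\le1$, then $G\lesssim1$ and hence $\kappa\lesssim1$. In general, return to the variable $x$ and put $v=\ell^2e_\ell/a$. Then $|\nabla^2v|\lesssim1$ and $\kappa^2\le2+|\nabla v|^2/|v|$ almost everywhere, with the quotient read as zero on $\{v=0\}$. By Fubini's theorem it suffices to bound $|v'|/|v|^{1/2}$ in weak $L^2$ for a compactly supported function of one variable with $|v''|\le1$.

This is a case of the Glaeser type inequalities of [5], and we include a proof. Let $H$ be a component of $\{v'\ne0\}$. Then $|v'|\le|H|$ on $H$, and $v$ has at most one zero there. Suppose that $x\in H$ and $v'(x)^2>\Lambda^2|v(x)|$ with $\Lambda\ge2$. Within distance $|v'(x)|/2$ of $x$ we have $|v'|\ge|v'(x)|/2$. So $v$ has a zero in $H$ within distance $2|v'(x)|/\Lambda^2$ of $x$. The set of such $x$ therefore has measure at most $4|H|/\Lambda^2$. Summing over $H$ proves (d). □

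For the weighted inequality we need

$$R>q,\qquad R\ge P',\qquad\frac1P+\frac1R<\frac1q+\frac1d.\tag{8}$$

This holds for all sufficiently large $R$, including $R=\infty$.

**Proposition 1.** *Let $e\in\mathcal E_s$, $\bar c\in\mathcal D$ and $h\in L^P$. Put $w=\bar Th$ and $N=\|w\|_R/(a\ell^2)$.*

*(i) Let $R\ge P'$, and let $s\le1$ or $P=2$. Then*

$$C^{-1}D(h)\le\int\psi(e+h)h+Ca^p(1+N).$$

*(ii) Let (8) hold and $1\le t\le p$. Assume either that $s\le1$, or that $R=\infty$ and $t<2$. Put $\chi=(a\kappa)^{t-2}m^{2-P}$. Then there is $\eta\in L^P$ with $\bar T\eta=\chi w$ and*

$$C^{-1}\|h\|_t^t\le\int\psi(e+h)\eta+Ca^t(1+N^q).$$

**Proof.** Put $H=|h|+a\kappa$. Lemma 2(a) gives

$$|\psi(e+h)-\zeta|\lesssim\Phi_1(m,H),\qquad(\psi(e+h)-\zeta)h\ge C^{-1}\Phi(m,H)-Cm^{P-2}(a\kappa)^2.\tag{9}$$

For the second inequality, note that if $|h|$ exceeds a large multiple of $a\kappa$, then $|\zeta-\psi(e)|\le\frac12|\psi(e+h)-\psi(e)|$. Otherwise all terms are $O(m^{P-2}(a\kappa)^2)$.

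(i) For $s\le1$ we have $\kappa\approx1$ and $m^{P-2}\lesssim a^{p-2}$. Lemmas 1(c) and 2(b) give $|\int\zeta h|\lesssim a^pN$, and the claim follows by integrating (9). For $P=2$ the same argument applies with $\zeta=e_\ell$ and $\kappa=1$.

(ii) Define

$$\eta=\chi h+(2\nabla\chi\cdot\nabla w+w\Delta\chi)/\bar u,$$

where the last term is zero outside $\omega_\ell$. Then $\bar A(\chi w)=-\bar u\eta$, that is, $\bar T\eta=\chi w$. Lemmas 1(c) and 2(b), (d) yield

$$\Big|\int\zeta\eta\Big|\lesssim a^{t-1}\ell^{-2}\Big(\int\kappa^t|w|+\|w\|_{P'}\Big)\lesssim a^tN.$$

Put $E=\int\chi\Phi(m,H)$ and $V=\kappa^{1/2}\ell^{-1}|\nabla w|+\kappa\ell^{-2}|w|$. From (9), (6) and lemma 2(c), (d) we get

$$C^{-1}E\le\int\psi(e+h)\eta+Ca^t(1+N)+C\int_{\omega_\ell}\chi\Phi(m,V).\tag{10}$$

Furthermore $\chi\Phi(m,H)\gtrsim(a\kappa)^t(H/(a\kappa))^p\ge H^t$, so $E\gtrsim\|h\|_t^t$. It remains to bound the last integral in (10).

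Let $\varrho=\gamma\ell\kappa^{-1/2}$ with a small constant $\gamma$. By lemma 2(c), $\varrho$ is $\frac12$-Lipschitz, and $\varrho$, $m$, $\chi$ vary by bounded factors on each ball $B(x,\varrho(x))$. For $x\in\omega_\ell$ set

$$Kv(x)=\frac1{\varrho(x)}\int_{B(x,\varrho(x))}|x-y|^{1-d}v(y)\,dy,\qquad\mathcal Iv(x)=\int_\Omega|x-y|^{1-d}v(y)\,dy.$$

The integral of the kernel of $K$ in $y$ is a constant, and its integral in $x$ is bounded. Thus $K$ is bounded on all Lebesgue spaces, and Jensen's inequality gives

$$\int_{\omega_\ell}\chi\Phi(m,\gamma K|h|)\le C\gamma^pE\tag{11}$$

with $C$ independent of $\gamma$.

Representing $w$ by a fundamental solution of the Laplacian, cut off smoothly at radius $\varrho(x)$, gives $|\nabla w|\lesssim\varrho K|\Delta w|+\varrho^{-1}K|w|$. Since $\Delta w=\bar uh+\bar cw$, it follows that

$$V\lesssim\gamma K|h|+\gamma^{-1}a\kappa U,\qquad U=\frac{|w|+K|w|+\ell\kappa^{-1/2}\mathcal I|\bar cw|}{a\ell^2}.$$

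We claim that $\int_{\omega_\ell}\kappa^tU^q\lesssim N^q$. For the first two terms of $U$, use either $\kappa\lesssim1$ and $R>q$, or $\|\kappa\|_t\lesssim1$ and $R=\infty$. For the third, $\kappa^t(\ell\kappa^{-1/2})^q\le(a\kappa)^{q/2}\lesssim1$, while $\|\mathcal I|\bar cw|\|_q\lesssim\|w\|_R$ by Young's convolution inequality and (8).

Since $\chi\Phi(m,a\kappa U)\lesssim(a\kappa)^t(1+U^q)$, the claim and (11) bound the last integral in (10) by $C\gamma^pE+C_\gamma a^t(1+N^q)$. A sufficiently small $\gamma$ completes the proof. □

## 3. Lower bounds and rates with *a priori* parameter choice

The lower bounds use a coefficient that oscillates in one region and noise that oscillates in another. Fix $\phi_1,\phi_2\in C_c^\infty(\omega)$ with disjoint supports and values in $[0,1]$, such that $\phi_i=1$ on a ball $B_i$ and all positive powers of $\phi_i$ are smooth. One may take $\exp(1-1/\vartheta)$ with an ordinary cut-off function $\vartheta$. For $P\ne2$ put

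$$\tilde e=\mu(2b_1\phi_1+b_2\phi_2),\qquad e=\tilde e+\mu a\phi_1S_\ell,\qquad(b_1,b_2)=\begin{cases}(a,1),&P<2,\\(1,0),&P>2.\end{cases}\tag{12}$$

Given an error level $a_*$ with $a_*\to0$ and $\delta=o(a_*^2)$ as $\delta\to0$, we use the data

$$y^\delta=u^\dagger+n,\qquad n=\mu\delta\phi_2S_{\ell_*},\qquad\ell_*=(\delta/a_*)^{1/2}.\tag{13}$$

The constant $\mu>0$ is fixed so small that $e\in\mathcal E_s$ and $\|n\|_R\le\delta$.

**Lemma 3.** *Let $P\ne2$ and $R<\infty$. Along a sequence $\delta\to0$, consider steps (2) with arbitrary $e\in\mathcal E_s$, $\bar c\in\mathcal D$, $\alpha>0$ and data (13). Assume that*

$$\|h\|_p+\|\bar c-c^\dagger\|_p=O(a_*),\qquad\|h\|_1+\|\bar u-u^\dagger\|_1=o(a_*).\tag{14}$$

*Then $\|r\|_\infty=o(a_*)$, and the following hold.*

*(i) Let $e=b+O(a_*)$ uniformly on $B\in\{B_1,B_2\}$, with a fixed $b\ge0$. Fix $\phi\in C_c^\infty(B)$ with $0\le\phi\le1$ and $\phi=1$ on a ball $B'$. Put $\chi=\phi^{2q}$, $I=\int\chi\Phi(b,|z-b|)$ and $J=\int\chi|r|^R$. Then*

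$$\lambda J+I\lesssim a_*\int\chi|\psi(z)-\psi(b)|+bJ^{1/R}+o(\Phi(b,a_*)).\tag{15}$$

*(ii) If $e=\mu b_2$ on $B_2$, then $\lambda\delta^R=o(a_*^q)$.*

**Proof.** We repeatedly use the following fact. A sequence that is bounded in $W^{2,t}$ and tends to zero in $L^1$ also tends to zero in every Lebesgue or Sobolev space into which $W^{2,t}$ embeds compactly.

By (14) and lemma 1(a), this gives $\|\bar u-u^\dagger\|_\infty=o(a_*)$. By lemma 1(b), $r=\bar Th-n+\bar A^{-1}[(\bar c-c^\dagger)(\bar u-u^\dagger)]$. Hence $\|r\|_1=o(a_*)$ and

$$\bar Ar=-\bar uh+\Delta n+\beta,\qquad\beta=(\bar c-c^\dagger)(\bar u-u^\dagger)-\bar cn.\tag{16}$$

Here $|\Delta n|\lesssim a_*$, while $\|\beta\|_P$ is $o(a_*)$ for $P>2$ and $o(a_*^2)$ for $P<2$. Thus $\|r\|_{W^{2,p}}=O(a_*)$, and therefore

$$\|r\|_\infty+\|r\|_{W^{1,2}}=o(a_*).\tag{17}$$

(i) Take $\eta=-\bar A(\chi r)/\bar u$ in (3). Then $\bar T\eta=\chi r$, so

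$$\lambda J=\int(\psi(z)-\psi(b))\frac{\bar A(\chi r)}{\bar u}+\psi(b)\int\chi r\,\bar A(1/\bar u).$$

Since $c^\dagger$ and $\nabla u^\dagger$ are bounded, (5) gives $|\bar A(1/\bar u)|\lesssim1+|\bar c-c^\dagger|+|\nabla(\bar u-u^\dagger)|^2$. The last term is thus at most $Cb(J^{1/R}+o(a_*^2))$. By (16),

$$\bar A(\chi r)/\bar u=-\chi(z-b)+\chi\,O(a_*+|\beta|+V),\qquad V=|\nabla r|/\phi+|r|/\phi^2.$$

In view of (6), estimate (15) follows once we show that

$$\int\chi\Phi(b,|\beta|)+\int\chi\Phi(b,V)=o\big(\Phi(b,a_*)+I\big).$$

For $\beta$ this is a consequence of the bounds on $\|\beta\|_P$. By (17), $\int\chi V^2=o(a_*^2)$, which settles the case $P<2$. For $P>2$ we have $\Phi(b,V)\approx b^{P-2}V^2+V^P$ and

$$\int\chi V^P\lesssim\|\phi r\|_{W^{1,P}}^P+\|r\|_\infty^P.$$

If $P<6$, this is $o(a_*^P)$, since $W^{2,2}$ embeds compactly in $W^{1,P}$. If $P\ge6$, then (16) and $\|r\|_{W^{1,3}}\lesssim a_*$ give

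$$\|\phi r\|_{W^{2,3}}\lesssim\|\phi h\|_3+a_*\le\|\phi^2h\|_6^{1/2}\|h\|_2^{1/2}+a_*\lesssim I^{1/P}+a_*.$$

Hence $\|\phi r\|_{W^{1,P}}=o(I^{1/P}+a_*)$ by compactness. This proves (15).

(ii) Apply (i) with $B=B_2$ and $b=\mu b_2$. Then $z-b=h$ on $B$ and $\Phi(b,a_*)\approx a_*^q$. For both $P<2$ and $P>2$ we have

$$a_*|\psi(b+h)-\psi(b)|\le\epsilon\,\Phi(b,|h|)+C_\epsilon a_*^{q-1}|h|.$$

So (14) and (15) give $\lambda J\lesssim o(a_*^q)+bJ^{1/R}$.

Now test (16) with $v=\tilde\phi S_{\ell_*}$, where $0\le\tilde\phi\in C_c^\infty(B')$ is nonzero. Since $\Delta n=-\mu a_*S_{\ell_*}$ on $B_2$,

$$a_*\lesssim\Big|\int r\,\bar Av\Big|\lesssim\ell_*^{-2}J^{1/R}+\|r\|_\infty.$$

Thus $J^{1/R}\gtrsim\delta$, and consequently $\lambda\delta^R\lesssim o(a_*^q)+b\delta$. If $b\ne0$, then $q=2$ and $\delta=o(a_*^q)$. □

**Theorem 1.** *Let $P\ne2$, $1<R<\infty$ and*

$$\theta=\frac s{s+2+s|P-2|/R}.$$

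*(i) Let $0<s<2$. For every small $\delta$ there are $e\in\mathcal E_s$ and admissible data such that, for all $\bar c\in\mathcal D$ and all $\alpha>0$,*

$$\|\bar c-c^\dagger\|_p+\|c_+-c^\dagger\|_p\gtrsim\delta^\theta.$$

*(ii) Let $0<s\le1$ and let (8) hold. Choose first $\alpha_0$ and then $M$ sufficiently small, and put*

$$\alpha_k=2^{-k}\alpha_0,\qquad k_*=\min\{k:\alpha_k<\delta^{R-q\theta}\}.$$

*Then $\|c_{k_*-1}-c^\dagger\|_p+\|c_{k_*}-c^\dagger\|_p\lesssim\delta^\theta$ for all $e\in\mathcal E_s$ and all admissible data.*

**Remark 2.** Part (i) applies to any two consecutive iterates, even if the parameters are chosen with knowledge of $c^\dagger$. It does not exclude one isolated accurate iterate. A minimizer of $\|F(c)-y^\delta\|_R^R+\alpha\|c-c_0\|_P^P$ over $\mathcal D$ is a fixed point of (2). The lower bound therefore also holds for nonlinear Tikhonov regularization with any $\alpha$.

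**Proof.** Define $\ell$ by $\delta=a^{1+(q-p)/R}\ell^2$. Then $a=\delta^\theta$ and

$$a^q\delta^{-R}=a^p(a\ell^2)^{-R}.\tag{18}$$

(i) Use (12) and (13) with $a_*=a$. If the claim fails, then $\|h\|_p+\|\bar c-c^\dagger\|_p=o(a)$ along a sequence $\delta\to0$. This implies (14), so $\lambda\delta^R=o(a^q)$ by lemma 3(ii). We show that resolving the oscillation in $B_1$ requires a larger $\lambda$.

Apply lemma 3(i) on $B_1$, with $b=0$ for $P<2$ and $b=2\mu$ for $P>2$. Then $\Phi(b,a)\approx a^p$, and (6) gives

$$\lambda J+I\lesssim a^p+J^{1/R}.\tag{19}$$

Next, $\|\psi(z)-\psi(e)\|_{L^1(B')}=o(a^{p-1})$. For $P<2$ this follows from $|\psi(z)-\psi(e)|\lesssim|h|^{P-1}$. For $P>2$ use $|\psi(z)-\psi(e)|\lesssim|h|+|h|^P$ and

$$\int_{B'}|h|^P\lesssim I+a^P\lesssim a^2+\|r\|_\infty=o(a).$$

Let $v=\tilde\phi S_\ell$ with a nonzero $0\le\tilde\phi\in C_c^\infty(B')$, and take $\eta=-\bar Av/\bar u$ in (3). Since $\tilde e$ is constant on $B_1$, (5) gives

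$$\lambda\int\psi_R(r)v=\int(\psi(z)-\psi(\tilde e))\frac{-\Delta v}{\bar u}+O(1).$$

On $B'$ we have $-\Delta v=\ell^{-2}v+O(\ell^{-1})$ and $(\psi(e)-\psi(\tilde e))S_\ell\approx a^{p-1}S_\ell^2$, and $\bar u$ has one sign. Put $\Lambda=a^{p-1}\ell^{-2}$, which tends to infinity. Hölder's inequality now yields

$$\lambda J^{1-1/R}\gtrsim\Lambda.$$

Together with (19), this gives $\Lambda J^{1/R}\lesssim a^p+J^{1/R}$, so $J^{1/R}\lesssim a\ell^2$. Hence $\lambda\gtrsim\Lambda(a\ell^2)^{1-R}=a^p(a\ell^2)^{-R}$. By (18), this contradicts $\lambda\delta^R=o(a^q)$.

(ii) Define $\delta_k$ by $\alpha_k=\delta_k^{R-q\theta}$, and let $\ell_k,a_k$ correspond to $\delta_k$ as above. For $k<k_*$ we have $\delta\le\delta_k$. Write $g_k=F(c_k)-y^\delta$, and let $r_k,r_k^\dagger$ be the residuals of step $k$. The constants below are independent of $k$, $\alpha_0$ and $M$.

We prove by induction that $\|r_k^\dagger\|_R\le2\delta_k$ for $k<k_*$. For small $M$ this holds at $k=0$, together with $\|g_0\|_R\le2\delta_0$.

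Assume it holds up to $k$. Comparison with $c^\dagger$ in (2) gives $\|z\|_P^P\le\|e\|_P^P+2^Ra_k^q<\rho^P$. Thus $\lambda\approx a_k^q\delta_k^{-R}$. Apply proposition 1(ii) with $t=p$ and $\ell=\ell_k$, noting that $1\lesssim\chi\lesssim a_k^{p-q}$. By (3), (18) and the inequality $\psi_R(w+r^\dagger)w\ge C^{-1}|w|^R-C|r^\dagger|^R$,

$$\int\psi(z)\eta=-\lambda\int\chi\psi_R(r)w\le-C^{-1}a_k^pN^R+Ca_k^p.$$

Therefore $\|h\|_p^p+a_k^pN^R\lesssim a_k^p(1+N^q)$. Since $R>q$, we conclude that

$$\|c_{k+1}-c^\dagger\|_p\lesssim a_k,\qquad\|r_k\|_R\lesssim a_k\ell_k^2.\tag{20}$$

By (4), $\|g_{k+1}\|_R\le\frac32\|r_k\|_R+\frac12\|g_k\|_R$. The sequence $a_k\ell_k^2$ is geometric with ratio $2^{-1/(R-sp/(s+2))}\ge2^{-3/4}$, so $\|g_{k+1}\|_R\lesssim a_k\ell_k^2$. Lemma 1(b) with $t=p$ now gives

$$\|r_{k+1}^\dagger\|_R\le\delta+Ca_k^2\ell_k^2.$$

As $(q-p)/R<1$, this is at most $2\delta_{k+1}$ if $k+1<k_*$ and $\alpha_0$ is small. This completes the induction. The claim follows from (20), because $\delta_{k_*-2}\approx\delta_{k_*-1}\approx\delta$. □

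## 4. Sharp rates with *a posteriori* parameter choice

Let $R\ge P'$, and keep the notation $g_k,r_k,r_k^\dagger$. As in [11, section 4], choose $\alpha_k$ and $k_*$ by

$$\underline\sigma\|g_k\|_R\le\|r_k\|_R\le\overline\sigma\|g_k\|_R,\qquad k_*=\min\{k\ge0:\|g_k\|_R\le\tau\delta\},\tag{21}$$

where

$$c_{tc}+(1+c_{tc})/\tau\le\underline\sigma<\overline\sigma<1-2c_{tc}.$$

All statements below hold for every selection of $\alpha_k$ satisfying (21). The next proposition is essentially contained in [11, 13].

**Proposition 2.** *The rule (21) is well defined and $k_*$ is finite. For $k<k_*$,*

$$\|r_k^\dagger\|_R\le\|r_k\|_R,\qquad\|c_{k+1}-c_0\|_P\le\|e\|_P.$$

*For nonnegative $k\in\{k_*-1,k_*\}$ we have $\|g_k\|_R+\|F'(c^\dagger)(c_k-c^\dagger)\|_R\le C_0\delta$, where $C_0$ depends only on $\tau,\underline\sigma,c_{tc}$.*

**Proof.** Suppose that $\tau\delta<\|g_k\|_R\le\|g_0\|_R$. By (4), $\|r_k^\dagger\|_R\le\underline\sigma\|g_k\|_R$. The minimizer in (2) is unique, so $\|r_k\|_R$ depends continuously on $\alpha$. Its limit as $\alpha\to0$ is at most $\|r_k^\dagger\|_R$. Its limit as $\alpha\to\infty$ is

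$$\|g_k+F'(c_k)(c_0-c_k)\|_R\ge(1-2c_{tc})\|g_k\|_R.$$

Hence $\alpha_k$ exists, and comparison with $c^\dagger$ in (2) gives $\|c_{k+1}-c_0\|_P\le\|e\|_P$. By (4) again,

$$\frac{\underline\sigma-c_{tc}}{1+c_{tc}}\|g_k\|_R\le\|g_{k+1}\|_R\le\frac{\overline\sigma+c_{tc}}{1-c_{tc}}\|g_k\|_R.$$

The upper bound continues the induction and shows that $k_*$ is finite. The lower bound and (4) give the last assertion. □

**Theorem 2.** *Let $0<s\le2$ and $P'\le R\le\infty$, and let the parameters be chosen by (21).*

*(i) If $s\le1$ or $P=2$, then for all $e\in\mathcal E_s$ and all admissible data*

$$\|c_{k_*}-c^\dagger\|_P\lesssim\delta^{\frac pq\frac s{s+2}}.$$

*(ii) If $R<\infty$, then for every small $\delta$ there are $e\in\mathcal E_s$ and admissible data with*

$$\|c_{k_*}-c^\dagger\|_1\gtrsim\delta^{\frac pq\frac s{s+2}}.$$

*(iii) Let $R=\infty$ and $1\le t\le p$, and let $t<2$ or $s\le1$. Then for all $e\in\mathcal E_s$ and all admissible data*

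$$\|c_{k_*}-c^\dagger\|_t\lesssim\delta^{\frac s{s+2}}.$$

The lower bound rests on the following criterion, in which $\bar c=c_{k_*-1}$.

**Lemma 4.** *Let $P\ne2$ and $P'\le R<\infty$. Let $e\in\mathcal E_s$, possibly depending on $\delta$, equal $\mu b_2$ on $B_2$ and have a nonzero limit in $L^P$ as $\delta\to0$. Use the data (13). Suppose that*

$$\Pi(e)-\Pi(e+h)+\tfrac12D(h)\le a_*^q\qquad\text{whenever }\|F'(c^\dagger)h\|_R\le C_0\delta,\tag{22}$$

*and that there is $\tilde z\in L^P$ with*

$$\Pi(\tilde z)\le\Pi(e)-2a_*^q,\qquad\|\bar T(\tilde z-e)\|_R\lesssim\delta.\tag{23}$$

*Then $\|c_{k_*}-c^\dagger\|_1\gtrsim a_*$.*

**Proof.** Since $A(c_0)(u^\dagger-F(c_0))=-eu^\dagger$ has a nonzero limit, $k_*\ge1$ for small $\delta$. Consider the last step. By proposition 2, $\|r\|_R+\|\bar Th\|_R\lesssim\delta$. Then (22), (23), convexity and (3) give

$$a_*^q\le\Pi(z)-\Pi(\tilde z)\le\int\psi(z)(z-\tilde z)=-\lambda\int\psi_R(r)\bar T(z-\tilde z)\lesssim\lambda\delta^R.$$

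By proposition 2, (22) and (7), the last two iterates have $L^P$ error $O(a_*)$. Also $\|\bar u-u^\dagger\|_1\lesssim\delta$. If $\|h\|_1=o(a_*)$ along a sequence, then (14) holds, and lemma 3(ii) contradicts the displayed inequality. □

**Proof of theorem 2.** For (i) and (iii) put $\delta=a\ell^2$ and consider the last step. Then $w=\bar Th=r-r^\dagger$, so $N\lesssim1$ by proposition 2. If $k_*=0$, take instead $\bar c=c_0$ and $z=0$. Then $N\lesssim1$ by (4), and the integrals containing $\psi(z)$ vanish.

(i) Moving from $c_+$ towards $c^\dagger$ does not increase the norm of the linearized residual. Minimality therefore gives $\int\psi(z)h\le0$. Proposition 1(i) yields $D(h)\lesssim a^p$, and (7) gives the claim.

(iii) Let $\eta$ and $\chi$ be as in proposition 1(ii). For small $\epsilon>0$, the point $c_+-\epsilon\eta$ belongs to $\mathcal D$ and has linearized residual

$$r-\epsilon\chi w=(1-\epsilon\chi)r+\epsilon\chi r^\dagger.$$

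This is a pointwise convex combination, so its maximum norm is at most $\|r\|_\infty$. Minimality gives $\int\psi(z)\eta\le0$, and proposition 1(ii) yields $\|h\|_t\lesssim a$.

(ii) For $P=2$, use the example of remark 1, for which $k_*=0$. For $P\ne2$ take (12) with $\delta=\epsilon_0a\ell^2$, where $\epsilon_0$ is a constant to be chosen.

Since all positive powers of $\phi_i$ are smooth, $\|\psi(e)\|_{C^2}\lesssim a^{p-1}\ell^{-2}$. For $h$ as in (22), lemma 1(c) gives $|\int\psi(e)h|\le C_1\epsilon_0a^p$, with $C_1$ independent of $\epsilon_0$. Hence (22) holds with $a_*^q=C_1\epsilon_0a^p$. Also $\delta\lesssim a^2=o(a_*^2)$.

Integration by parts shows that $\int\psi(\tilde e)(e-\tilde e)=O(\ell^k)$ for every $k$. Therefore

$$\Pi(e)-\Pi(\tilde e)\ge C^{-1}\int_{B_1}\Phi(2\mu b_1,\mu a|S_\ell|)-O(\ell^k)\ge C_2^{-1}a^p.$$

By lemma 1(d), $\|\bar T(\tilde e-e)\|_R\lesssim a\ell^2$. So (23) holds with $\tilde z=\tilde e$ once we fix $\epsilon_0\le(2C_1C_2)^{-1}$. Lemma 4 gives an error of order at least $a^{p/q}$. □

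Combining theorem 2 with remark 1 gives the characterization announced in the abstract.

**Corollary 1.** *Let $0<s\le2$ and $P'\le R\le\infty$. The IRGNM with (21) is order optimal on $\mathcal E_s$ in the $L^1$ norm if and only if $P=2$ or $R=\infty$.*

**Remark 3.** For $P>2$ and $P'\le R<\infty$, theorem 2(ii) shows that the Hölder rates of [11, theorem 2] are sharp, both in the Bregman distance and in norm. Indeed, for (12) the function $\zeta=\psi(e)-\psi(\tilde e)$ satisfies $|\zeta|\lesssim a\phi_1^{P-1}$ and $\|\zeta\|_{C^2}\lesssim a\ell^{-2}$. By (7) and lemma 1(c),

$$\Big|\int\zeta h\Big|\lesssim a\min\{D(h)^{1/2},\ \ell^{-2}\|F'(c^\dagger)h\|_R\}.$$

The same holds for $\psi(\tilde e)$ with $a=\ell=1$. Taking geometric means gives, uniformly in $\ell$,

$$\Big|\int\psi(e)h\Big|\lesssim D(h)^{(1-\nu)/2}\|F'(c^\dagger)h\|_R^\nu,\qquad\nu=s/2\in(0,1].$$

This is the variational inequality (9) of [11]. It yields $\|h\|_P^P\lesssim D(h)\lesssim\delta^{2\nu/(\nu+1)}$, which matches our lower bound.

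**Remark 4.** The usual derivation of rates from a variational inequality uses only two properties of the final iterate: $\Pi(z)\le\Pi(e)$, and a residual of order $\delta$. For $P\ne2$ these cannot give theorem 2(iii). Take (12) with $\delta=a\ell^2$ and $a_*=a^{p/q}$, and put $z=\tilde e+\gamma a_*\phi_2S_{\ell_*}$. Then $\Pi(z)-\Pi(\tilde e)\le(C\gamma^q+o(1))a^p$, so $\Pi(z)\le\Pi(e)$ for a small constant $\gamma$. By lemma 1(d) and (4), $\|F(c_0+z)-u^\dagger\|_\infty\lesssim\delta$. Nevertheless $\|z-e\|_1\gtrsim a^{p/q}$. Theorem 2(iii) thus improves every exponent obtainable in this way by at least the factor $q/p$.

## 5. Two examples with smooth coefficients

The coefficients (12) depend on $\delta$. We now show that a loss also occurs for fixed perturbations $e\in C_c^\infty(\omega)$. Place the origin at the centre of $B_1$, and take $\mu$ so small that the functions below belong to $\mathcal E_2$.

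**Proposition 3.** *Let $P'\le R<\infty$, and use (21). In every $L^t$ norm with $1\le t\le P$, the supremum of the error over admissible data has exactly the following order.*

*(i) For $P>2$ and $e=\mu\phi_1$, the order is $\delta^{1/P}$.*

*(ii) For $P<2$ and $e=\mu(x_1\phi_1+\phi_2)$, the order is $\delta^{(P+1)/(6+2/R)}$.*

**Proof.** It suffices to verify (22) and (23) with $a_*$ of the stated order. Then (22), (7) and proposition 2 give the upper bound, and lemma 4 gives the lower bound. In both cases $\delta=o(a_*^2)$.

(i) Here $\psi(e)$ is smooth, so lemma 1(c) gives (22) with $a_*^P=C\delta$. For (23) take $\tilde z=(1-C'\delta)e$ with $C'$ large.

(ii) Let $\delta=\ell^{3+1/R}$. We have

$$\psi(e)=\mu^{P-1}\big(\psi(x_1)\phi_1^{P-1}+\phi_2^{P-1}\big).$$

Define $\zeta$ by replacing $\psi(x_1)$ with $\ell^{P-1}\tilde\psi(x_1/\ell)$, where $\tilde\psi$ is smooth and equals $\psi$ outside $[-1,1]$. Then $|\Delta\zeta|\lesssim(|x_1|+\ell)^{P-3}$ and $|\zeta|+|\nabla\zeta|\lesssim\ell^{P-2}$. For $h$ as in (22), lemma 1(c) gives

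$$\Big|\int\zeta h\Big|\lesssim\ell^{P-2-1/R}\delta=\ell^{P+1}.$$

The difference $\zeta-\psi(e)$ is $O(\ell^{P-1})$ and is supported in a set of measure $O(\ell)$ on which $|e|\lesssim\ell$. Hence $\int|\zeta-\psi(e)||h|\le\frac12D(h)+C\ell^{P+1}$. This proves (22) with $a_*^2=C\ell^{P+1}$.

For (23), choose nonnegative $g\in C_c^\infty(1,2)$ and $\tilde\phi\in C_c^\infty(B_1)$ with $g\ne0$ and $\tilde\phi(0)>0$. For small $L>0$ put

$$v=\operatorname{sgn}(\bar u)L^3g(x_1/L)\tilde\phi,\qquad\eta=-\bar Av/\bar u.$$

Then $\bar T\eta=v$, $\|v\|_R\lesssim L^{3+1/R}$ and $\|\eta\|_P^P\lesssim L^{P+1}$. Near the support of $v$, the function $\psi(e)$ is smooth and $-\Delta\psi(e)\approx L^{P-3}$. Lemma 1(c), applied there, gives

$$\int\psi(e)\eta\le-C^{-1}L^{P+1}+O(L^{P+1+1/P'}).\tag{24}$$

Since $D(\gamma\eta)\lesssim\gamma^PL^{P+1}$, a small constant $\gamma$ yields $\Pi(e)-\Pi(e+\gamma\eta)\gtrsim L^{P+1}$. Taking for $L$ a large multiple of $\ell$ proves (23). □

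Both exponents in proposition 3 are below $1/2$. For the same coefficients, with $\mu$ small, theorem 2 gives the $L^1$ rate $\delta^{1/2}$ if $P=2$ or $R=\infty$.

The second example also qualifies the suggestion in [11, section 5] that lowering $P$ weakens the benchmark source condition. By lemma 1(c), the example satisfies this condition for $P=2$ and $R\ge2$. For $P<2$ it violates the condition for every $R$. Indeed, with $\bar c=c^\dagger$ the condition would give $|\int\psi(e)\eta|\lesssim\|v\|_R\lesssim L^3$, contrary to (24).

## 6. Conclusions and remarks

For potential identification with $P'\le R<\infty$ and $0<s\le1$, the Bregman distance analysis of the *a posteriori* IRGNM gives the true norm rate of the method. This rate falls short of the minimax rate whenever $P\ne2$. With $R=\infty$ the same method is order optimal in $L^1$ for all admissible $P$ and all $0<s\le2$, without knowledge of $s$. The recommendation in [11] to combine a small $P$ with uniform noise bounds is thus justified on these classes by the locality of the maximum norm.

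Some cases remain open. For finite $R$, $P\ne2$ and $1<s\le2$, we have not determined the exact exponent on $\mathcal E_s$. Proposition 3(ii) shows that theorem 2(i) cannot extend to $s=2$ when $2R/(R+1)<P<2$. We do not know whether theorem 1(i) is sharp without (8), nor the rate in $L^t$, $2<t\le P$, for $R=\infty$. It would also be of interest to treat the diffusion coefficient problem of [11] with a $W^{1,Q}$ penalty.

## References

[1] Chen D-H and Yousept I 2021 Variational source conditions in $L^p$-spaces *SIAM J. Math. Anal.* **53** (arXiv:2007.13474)

[2] Davies P L and Kovac A 2001 Local extremes, runs, strings and multiresolution *Ann. Statist.* **29** 1–65

[3] Diening L and Ettwein F 2008 Fractional estimates for non-differentiable elliptic systems with general growth *Forum Math.* **20** 523–56

[4] Flemming J 2018 A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations *J. Inverse Ill-Posed Probl.* **26** (arXiv:1712.01499)

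[5] Ghisi M and Gobbino M 2013 Higher order Glaeser inequalities and optimal regularity of roots of real functions *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **12** 1001–21

[6] Gilbarg D and Trudinger N S 2001 *Elliptic Partial Differential Equations of Second Order* (Berlin: Springer)

[7] Hanke M, Neubauer A and Scherzer O 1995 A convergence analysis of the Landweber iteration for nonlinear ill-posed problems *Numer. Math.* **72** 21–37

[8] Hein T and Hofmann B 2009 Approximate source conditions for nonlinear ill-posed problems—chances and limitations *Inverse Problems* **25** 035003

[9] Hohage T and Werner F 2013 Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data *Numer. Math.* **123** 745–79

[10] Jin Q and Zhong M 2013 On the iteratively regularized Gauss–Newton method in Banach spaces with applications to parameter identification problems *Numer. Math.* **124** (arXiv:1306.2191)

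[11] Kaltenbacher B and Hofmann B 2010 Convergence rates for the iteratively regularized Gauss–Newton method in Banach spaces *Inverse Problems* **26** 035007

[12] Kaltenbacher B and Previatti de Souza M L 2018 Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space *Numer. Math.* **140** (arXiv:1707.07589)

[13] Kaltenbacher B, Schöpfer F and Schuster T 2009 Iterative methods for nonlinear ill-posed problems in Banach spaces: convergence and applications to parameter identification problems *Inverse Problems* **25** 065003

[14] Miller P 2021 Variational regularization theory based on image space approximation rates *Inverse Problems* **37** (arXiv:2009.00490)

[15] Weidling F, Sprung B and Hohage T 2020 Optimal convergence rates for Tikhonov regularization in Besov spaces *SIAM J. Numer. Anal.* **58** (arXiv:1803.11019)
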